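# Fair and Patience-Free Child Adoptions with Strategy-Proof Lotteries

Claude

*Autonomous unpublished manuscript*

*Highsmith (2024) gives a manipulable adoption mechanism that is weakly fair, patience-free, non-wasteful, and capacity efficient. We show that this theorem is one end of a tradeoff whose other end is exact strategy-proofness in expectation. In the model, homes' values are known and bounded, homes may conceal acceptable children, and unmatched homes pay waiting costs until the horizon. Our randomized mechanisms are always weakly fair and patience-free. One bounds each home's risk of going unused by a quantity that vanishes as the remaining horizon grows, and its tradeoff is optimal in the limit of short periods. A second is non-wasteful and capacity efficient up to each date, when homes accept offers, with exactly the highest possible probability. We also find the highest such probability when homes can misreport their values.* (JEL D47)

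---

An adoptive home can hold out for a better placement in two ways. It can decline an offer, or it can avoid the offer by calling the child unacceptable. The main theorem of Highsmith (2024, Theorem 2) closes the first route. It shows that Ascending Deferred Acceptance (ADA) is *patience-free*, so declining never leads to a better offer. ADA is also *weakly fair*, *non-wasteful*, and *capacity efficient*.

The second route stays open. The same paper proves that no weakly fair and non-wasteful mechanism is strategy-proof. Its remedy, Home Endowed Deferred Acceptance (HEDA), abandons both properties. The paper conjectures that a mechanism combining weak fairness, patience-freeness, and strategy-proofness would be seriously wasteful.

We determine how much waste is needed when the matchmaker can randomize and homes are risk neutral. Suppose that homes value acceptable children in $[\underline V,\bar V]$, where $\underline V>0$, and pay $w$ per period until they adopt or the horizon $T$ arrives. Relative to never adopting, an adoption in period $t$ is then worth between

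$$\ell_t=\underline V+(T-t)w\qquad\text{and}\qquad u_t=\bar V+(T-t)w .$$

As in the source model, the matchmaker knows the values of the children that a home reports acceptable.

Our main result (Theorem 1) gives a weakly fair and patience-free mechanism for every nondecreasing schedule of waste allowances $\rho_t$. A home's probability of being passed over in period $t$ is at most $\rho_t$ times its probability of having received an offer. The expected gain from any manipulation is at most

$$\max_t\frac{(u_te^{-\rho_t}-\ell_t)^+}{1+\rho_t}.$$

At $\rho_t=0$ we recover all four conclusions of Highsmith's theorem. At $\rho_t=\ln(u_t/\ell_t)$ the mechanism is exactly strategy-proof, and its waste is $O(1/(T-t))$ in markets of any size. In the limit of short periods, no mechanism has a better tradeoff, even if it ignores fairness and patience (Theorem 2).

Our second result concerns the whole market at once. There is a weakly fair, patience-free, and strategy-proof mechanism that, when homes accept, is non-wasteful and capacity efficient in *every* period up to $t\ge2$ with probability at least

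$$\min\{1,\ \ell_{t-1}/u_t\}.$$

This probability is the best possible for all parameter values (Proposition 1 and Theorem 3). If homes can also misreport their values, the best possible probability is the product of these numbers over periods $2,\dots,t$ (Theorem 4).

### Institutional Details

We take the institutional setting from Highsmith (2024). A county controls all offers and evaluates homes on the children's behalf. Homes indicate which children they would consider, and the county predicts the intensity of their preferences. Homes may foresee future arrivals, but the county's rule cannot use them.

### Literature Contribution

The closest work is Highsmith (2024), which builds on Baccara, Lee, and Yariv (2020) and Doval (2022). We know of no later improvement of its main theorem. We do not rely on its result for HEDA, because Appendix B shows that HEDA can be manipulated when another home declines an offer.

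Highsmith (2026) obtains strategy-proofness in a different online model, with stochastic arrivals, as the market becomes large. Feldman et al. (2022) study truthful online matching with payments. Basteck and Ehlers (2026) bound the waste of strategy-proof lotteries in static assignment. Our guarantees concern finite two-sided markets with arbitrary arrivals and no payments.

We borrow three ideas:

- The child-optimality in Lemma 1(a) is a special case of Kamada and Kojima (2024).
- Known values with private acceptability form the private graph model of Dughmi and Ghosh (2010). Flattening an agent's values with a random threshold and random cancellation comes from their mechanism for static generalized assignment.
- Logarithmic thresholds and a rising sequence of temptations are standard in one-way trading (El-Yaniv et al. 2001).

Cancellation cannot simply be applied after matching. It leaves a child unmatched, and a matched home may then have justified envy. It also changes the future market. Our contribution is to make such lotteries compatible with weak fairness in every realization and with dominant strategies over time, and to prove the matching lower bounds.

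### Paper Organization

Section I gives the model. Section II contains the main theorem and its lower bound. Section III gives the whole-market results. Section IV evaluates the bounds numerically, and Section V concludes.

## I  Model

### I.A  Primitives

Finitely many children and homes arrive in each period $t=1,\dots,T$. Each agent has strict preferences over its acceptable partners. It ranks those partners above being unmatched, and all others below. Home $h$ values child $c$ at $V_h(c)$.

**Assumption 1.** *If $c$ is acceptable to $h$, then $V_h(c)\in[\underline V,\bar V]$, where $0<\underline V<\bar V$.*

Write $\Delta=\bar V-\underline V$. Homes have a waiting cost $w>0$. A home that arrives in period $k$ earns $V_h(c)-(t-k)w$ if it adopts $c$ in period $t$. It bears the cost $(T-k)w$ if it never adopts. We add $(T-k)w$ to both payoffs. Never adopting then yields $0$, and adopting an acceptable child yields the *surplus*

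$$S_h^t(c)=V_h(c)+(T-t)w\in[\ell_t,u_t].$$

Adopting an unacceptable child yields negative surplus. Homes maximize expected surplus. We use only the ordinal preferences of children.

### I.B  Dynamic Matching

At the outset, each home reports a subset of its acceptable children. The matchmaker observes its values for those children and treats the rest as unacceptable.

In period $t$, the mechanism offers a one-to-one matching $\mu_t$ of available, mutually acceptable pairs. Each home has a sequence of actions $a_h^t\in\{0,1\}$. If $h$ has an offer and $a_h^t=1$, the pair leaves the market. Otherwise, both agents remain available.

A mechanism knows $T,w,\underline V,\bar V$. Its matching $\mu_t$ may depend on the reported preferences among agents who have arrived by $t$, on earlier offers and replies, and on its own random draws. The source considers only deterministic mechanisms.

### I.C  Fairness, Efficiency, and Incentives

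Properties of $\mu_t$ refer to reported preferences and to the agents available in period $t$. A child and a home *block* a matching if each prefers the other to its assignment. A matching is *stable* if no pair blocks it. The following axioms are from Highsmith (2024).

- $\mu_t$ is *weakly fair* if no blocking pair contains a matched home.
- $\mu_t$ is *patience-free* if $S_h^t(\mu_t(h))\le S_h^k(\mu_k(h))$ whenever $h$ has offers in both $k<t$ and $t$.
- $\mu_t$ is *non-wasteful* if it leaves no mutually acceptable pair with both members unmatched.
- $\mu_t$ is *capacity efficient* if no matching in $\phi_t$ matches a strict superset of its homes. Here $\phi_t$ is the set of weakly fair, patience-free matchings given the history.

A mechanism is non-wasteful if its matchings are non-wasteful whenever all earlier offers were accepted. It has any of the other three properties if its matchings always do.

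A mechanism is *$\varepsilon$-strategy-proof* if no home can gain more than $\varepsilon$ in expectation over reporting truthfully and always accepting. This must hold in every market, for all reports and action sequences of the other homes, and against joint deviations in the home's report and actions. It is *strategy-proof* if $\varepsilon=0$. For deterministic mechanisms, this is the source's definition.

To measure waste, call an available home *idle* in period $t$ if it has had no offer in periods $1,\dots,t$ and belongs to a pair that blocks $\mu_t$. A mechanism has *waste at most $\rho$ in period $t$* if

$$\Pr(h\text{ is idle in period }t)\le\rho\,\Pr(h\text{ has had an offer by period }t)$$

for every home $h$, in every market and under all reports and actions. Zero waste in every period implies non-wastefulness.

## II  Weakly Fair, Patience-Free, and Strategy-Proof Mechanisms

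### II.A  Existence

#### Deferred Acceptance with Windows

Fix a period $t$. Give each available home an interval $I_h$, possibly empty, called its *window*. A matching *respects the windows* if the surplus of each matched home lies in its window.

**Step 1:** In a fixed order, take the first child who is not held and has an acceptable home that she has not tried. She proposes to her favorite such home.

**Step 2:** That home identifies the best acceptable child, if any, among all who have proposed to it in this period. It holds her if her surplus lies in its window. It rejects everyone it does not hold.

**Step 3:** Repeat until no child can propose, and match the held pairs.

Rejections are permanent, and each child proposes to each home at most once.

**Lemma 1.**

*(a) The output is weakly fair and respects the windows. Every child weakly prefers it to any other matching with these two properties.*

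*(b) Fix the other homes' windows, and suppose that $h$ obtains surplus $s$ with window $[f,\infty)$. Then $h$ obtains the same child with any window $I\subseteq[f,\infty)$ containing $s$. It is unmatched with window $[f,g]$ if $g<s$.*

*Proof.* See Appendix A.

#### Lottery Deferred Acceptance

ADA places a ceiling on a home after the home declines an offer. Lottery Deferred Acceptance (LDA) also gives each home a random floor and ceiling before its first offer.

Fix $0\le\rho_1\le\dots\le\rho_T$. For $x\in(0,1)$, define

$$p_t=\frac1{1+\rho_t},\qquad z_t(x)=u_t\exp\big(-\min\{\rho_t,\ (1+\rho_t)(1-x)\}\big),\qquad f_t(x)=\begin{cases}0&x\le p_t,\\ z_t(x)&x>p_t.\end{cases}$$

**Step 0:** When $h$ arrives, call it *fresh* and draw $X_h,Y_h$ uniformly from $(0,1)$. All draws are independent.

**Step 1:** In period $t$, assign windows as follows.

- A fresh home has window $[f_t(X_h),\ z_t(X_h)/Y_h]$.
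- A home that has declined has window $[0,g]$, where $g$ is the least surplus among its earlier offers.
- A home that was *retired* in Step 3 has an empty window.

**Step 2:** Offer the output of Deferred Acceptance with these windows. A home with an offer is no longer fresh.

**Step 3:** Call a proposal to a fresh home $h$ *qualifying* if the child is acceptable to $h$ and her surplus is at least $f_t(X_h)$. Permanently retire each fresh home that received a qualifying proposal but ended the period unmatched.

**Theorem 1.** *For every schedule $0\le\rho_1\le\dots\le\rho_T$, LDA has the following properties.*

*(i) It is weakly fair and patience-free for every realization of the draws.*

*(ii) For each $t$ there is a random set $K_t$, containing each home independently with probability at most $2\rho_t$, with the following property. Whatever the homes do, every child weakly prefers $\mu_t$ to each $\nu\in\phi_t$ that agrees with $\mu_t$ on the homes in $K_t$. In particular, $|\nu|\le|\mu_t|$ for each such $\nu$.*

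*(iii) Its waste in period $t$ is at most $\rho_t$.*

*(iv) It is $\varepsilon$-strategy-proof for*

$$\varepsilon=\max_{t\le T}\frac{(u_te^{-\rho_t}-\ell_t)^+}{1+\rho_t}.\tag{1}$$

*Proof.* See Appendix A.

The ceiling lets an offer of surplus $s\ge z_t(X_h)$ through with probability $z_t(X_h)/s$. The home therefore expects $z_t(X_h)$ whichever such child it attracts, and this amount falls over time. Until its first qualifying proposal, the home rejects everyone, so its report has no influence on the market. Concealing children can only postpone that proposal.

**Corollary 1.** *With $\rho_t\equiv0$, LDA is deterministic, weakly fair, patience-free, non-wasteful, and capacity efficient. With $\rho_t=\ln(u_t/\ell_t)$, it is weakly fair, patience-free, and strategy-proof, and its waste in each period $t<T$ is at most*

$$\ln\frac{u_t}{\ell_t}\le\frac{\Delta}{(T-t)w}.$$

*Proof.* If $\rho_t\equiv0$, fresh windows contain every possible surplus and no home is retired. At any history, the weakly fair matchings that respect the windows are then exactly $\phi_t$. By Lemma 1(a), $\mu_t$ has maximum size in $\phi_t$, so it is capacity efficient. If no home has declined, $\mu_t$ is the output of ordinary Deferred Acceptance, which is stable and hence non-wasteful.

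The second schedule equals $\ln(1+\Delta/\ell_t)$. It is nondecreasing and makes (1) zero. ∎

The first half of the corollary is the guarantee of Highsmith's Theorem 2, and the value bounds play no role in it. The next corollary translates waste into numbers of adoptions.

**Corollary 2.** *Suppose that homes accept their offers under LDA. Let $A_t$ be the number of adoptions through period $t$. Let $\mathrm{OPT}_t$ be the largest size of any matching of mutually acceptable agents who have arrived by $t$. Then*

$$\mathbb E\Big[\max_{\nu\in\phi_t}|\nu|-|\mu_t|\Big]\le\rho_t\,\mathbb E A_t\qquad\text{and}\qquad \mathbb E A_t\ge\frac{\mathrm{OPT}_t}{2+\rho_t}.$$

*Proof.* See Appendix A.

### II.B  Optimality

The following lower bound assumes neither weak fairness nor patience-freeness.

**Theorem 2.** *Suppose that an $\varepsilon$-strategy-proof mechanism has waste at most $\rho$ in periods $1,\dots,t$. For every positive integer $k\ge\rho$ with $2k<t$,*

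$$\varepsilon\ge\frac{u_t(1-\rho/k)^k-\ell_t-2kw}{1+\rho}.$$

*Proof.* See Appendix A.

To compare this bound with (1), divide each period into $n$ parts. This replaces $(T,t,w)$ with $(nT,nt,w/n)$ and leaves the surplus bounds at that date unchanged. Take $k=\lfloor\sqrt n\rfloor$ and let $n\to\infty$. The lower bound tends to $(u_te^{-\rho}-\ell_t)/(1+\rho)$.

Every term of (1) is therefore necessary in this limit. In particular, exact strategy-proofness requires waste $\ln(u_t/\ell_t)$ by date $t$, and the two additional axioms cost nothing further.

## III  Efficiency in the Whole Market

LDA treats homes independently, so in a large market some home may well be idle. We now ask how often a mechanism can satisfy the original efficiency axioms with no exceptions.

For $\varepsilon\ge0$, define $\alpha_1=1$ and

$$\alpha_t=\min\Big\{1,\frac{\ell_{t-1}+\varepsilon}{u_t}\Big\}=1-\frac{(\Delta-w-\varepsilon)^+}{u_t}\qquad(t\ge2).$$

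This sequence is nonincreasing.

### III.A  Benchmark

**Proposition 1.** *Suppose that an $\varepsilon$-strategy-proof mechanism makes $\mu_1,\dots,\mu_t$ all non-wasteful with probability at least $\alpha$ in every market in which homes accept. Then $\alpha\le\alpha_t$. This remains true if $\varepsilon$-strategy-proofness is required only when the other homes accept.*

*Proof.* Let $t\ge2$. In period $t-1$, $N$ homes and $N$ children arrive. Each home accepts exactly one of these children, a different one for each home, and values her at $\underline V$. In period $t$, one more child arrives, whom every home values at $\bar V$. Children accept all homes.

Under truthful reports, total surplus is at most $N\ell_{t-1}+u_t$. Some home $h$ therefore expects at most $\ell_{t-1}+u_t/N$.

Let $h$ conceal its early child. If $\mu_{t-1}$ and $\mu_t$ are non-wasteful, then every other home leaves in period $t-1$, and $h$ adopts the last child in period $t$. Hence $\alpha u_t\le\ell_{t-1}+u_t/N+\varepsilon$. Let $N\to\infty$. ∎

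### III.B  Tracking Deferred Acceptance

The *shadow run* applies home-proposing Deferred Acceptance to the reports in each period and removes every matched pair. Let $\nu_t$ be its matching in period $t$. It is a calculation that uses only arrivals through $t$, and it ignores actual offers and replies. Tracking Deferred Acceptance (TDA) uses it to set windows.

**Step 0:** Draw one common $Z$ and one $Y_h$ for each home, independently and uniformly from $(0,1)$.

**Step 1:** In period $t$, give an empty window to every home that $\nu_t$ does not match. For a home $h$ that $\nu_t$ matches, let $s_h=S_h^t(\nu_t(h))$ and

$$y_h=\begin{cases}s_h&Z\le\alpha_t,\\[4pt] \dfrac{\min\{s_h,\alpha_tu_t\}-\alpha_ts_h}{1-\alpha_t}&Z>\alpha_t.\end{cases}$$

Give $h$ the window $[s_h,\ y_h/Y_h]$.

**Step 2:** Offer the output of Deferred Acceptance with these windows on the agents who are actually available.

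**Theorem 3.** *For every $\varepsilon\ge0$, TDA is weakly fair, patience-free, and $\varepsilon$-strategy-proof. If homes accept, then for every $t$, with probability at least $\alpha_t$, the matchings $\mu_1,\dots,\mu_t$ are all stable, non-wasteful, and capacity efficient.*

*Proof.* See Appendix A.

One mechanism thus meets the bound of Proposition 1 at every date. TDA never returns to a home that declines. A variant extends the efficiency guarantee to such histories, with a weaker incentive guarantee.

**Corollary 3.** *Run TDA until an offer is declined, and run LDA with $\rho_t\equiv0$ in all later periods. This mechanism is weakly fair and patience-free, and it is $\varepsilon$-strategy-proof provided that the other homes accept. For every action profile and every $t$, with probability at least $\alpha_t$, the matchings $\mu_1,\dots,\mu_t$ are all capacity efficient, and those not preceded by a decline are non-wasteful.*

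*Proof.* See Appendix A.

### III.C  Private Values

LDA and TDA use the matchmaker's knowledge of values. Call a mechanism *fully strategy-proof* if it remains strategy-proof when a home may report any acceptable set and any distinct values in $[\underline V,\bar V]$. Let

$$\beta_t=\prod_{r=2}^t\min\{1,\ \ell_{r-1}/u_r\}.$$

Stopped Deferred Acceptance has two steps.

**Step 0:** Draw $Z$ uniformly from $(0,1)$.

**Step 1:** In period $t$, offer the shadow matching $\nu_t$ if $Z\le\beta_t$ and no offer has been declined. Otherwise, make no offers.

**Theorem 4.** *Stopped Deferred Acceptance is weakly fair, patience-free, and fully strategy-proof. If homes accept, then $\mu_1,\dots,\mu_t$ are all non-wasteful and capacity efficient with probability at least $\beta_t$. No fully strategy-proof mechanism guarantees a larger probability in every market, even for non-wastefulness alone.*

*Proof.* See Appendix A.

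The comparison with Theorem 3 measures what knowing the values is worth. Without that knowledge, the per-period losses compound.

## IV  Numerical Illustration

The table evaluates our formulas under exact strategy-proofness. It uses the source's monthly calibration $\bar V=1$ and $w=0.04$, with $\underline V\to0$.

| $T$ | $t$ | LDA waste $\ln(u_t/\ell_t)$ | Known values: $\alpha_t$ | Private values: $\beta_t$ |
|---|---|---|---|---|
| 24 | 12 | 1.13 | 0.35 | below 0.001 |
| 120 | 12 | 0.21 | 0.82 | 0.12 |
| 600 | 12 | 0.04 | 0.96 | 0.65 |
| 600 | 300 | 0.08 | 0.93 | below 0.001 |

These are worst-case guarantees. With known values, strategy-proofness is expensive near the horizon and inexpensive far from it.

## V  Conclusion

With lotteries, weak fairness and patience-freeness are compatible with exact strategy-proofness, and the resulting waste vanishes as the remaining horizon grows.

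Three limitations matter for practice. The incentive guarantees hold in expectation. The losses are rare but lasting, because an unlucky home may never receive an offer. Finally, waste vanishes because never adopting becomes very costly over a long horizon, so we do not claim that conclusion for homes that can leave at no cost.

## Appendix A: Proofs

**Proof of Lemma 1.** (a) The output $\mu$ respects the windows by construction. Suppose that $h$ is matched and that $c$ prefers $h$ to $\mu(c)$. Then $c$ proposed to $h$. Since $h$ holds its best acceptable proposer, the pair does not block.

Let $\nu$ be weakly fair and respect the windows. Suppose that some child is rejected by her partner in $\nu$, and consider the first such rejection, of $c$ by $h=\nu(c)$. Since $c$ lies in the window of $h$, a better child $c'$ has proposed to $h$. When $c'$ proposed, no child had been rejected by her partner in $\nu$. Thus $c'$ prefers $h$ to $\nu(c')$, and $(c',h)$ blocks $\nu$. This contradicts weak fairness. Every child therefore weakly prefers $\mu$ to $\nu$.

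(b) Let $\mu$ be the output with window $[f,\infty)$, and let $c=\mu(h)$. If $s\in I\subseteq[f,\infty)$, then $\mu$ still respects the windows. It is child-optimal in the smaller class of matchings, so it is the output by (a).

Now let $\mu'$ be the output with window $[f,g]$, where $g<s$. By (a), $c$ weakly prefers $h$ to $\mu'(c)$. The preference is strict because $\mu'(c)\ne h$. If $h$ were matched in $\mu'$, its surplus would be less than $s$, and $(c,h)$ would violate weak fairness. ∎

**Proof of Theorem 1.** Write $b_t=u_te^{-\rho_t}$. The quantities $p_t$ and $z_t(x)$ are nonincreasing in $t$. On $(0,p_t]$ we have $z_t=b_t$. On $(p_t,1)$, the function $z_t$ rises from $b_t$ to $u_t$ and satisfies $z_t'=z_t/p_t$.

(i) Weak fairness follows from Lemma 1(a). The windows of homes that have declined enforce patience-freeness.

(ii) Let $K_t=\{h:X_h>p_t\text{ or }Y_h>e^{-\rho_t}\}$. Membership is independent across homes and has probability at most $(1-p_t)+(1-e^{-\rho_t})\le2\rho_t$.

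If $h\notin K_t$, its fresh window contains $[0,u_r]$ in every period $r\le t$, so it has not been retired. Its window excludes only offers that violate patience-freeness. Hence every $\nu\in\phi_t$ that agrees with $\mu_t$ on $K_t$ respects all windows. By Lemma 1(a), every child weakly prefers $\mu_t$ to $\nu$. In particular, $\mu_t$ matches every child that $\nu$ matches.

For the remaining parts, fix $h$ and the other homes' reports and actions, and condition on the other homes' draws. Let the *reference run* be the run in which $h$ rejects every proposal in every period. This run does not depend on the report, actions, or draws of $h$. A fresh home rejects everyone until it receives a qualifying proposal. Consequently:

> (R) The actual run coincides with the reference run until $h$ first receives a qualifying proposal.

(iii) We first show that a fresh window in period $r$ contains any fixed $s\in(0,u_r]$ with probability exactly $p_r$. If $s\le b_r$, the window contains $s$ exactly when $X_h\le p_r$. If $s>b_r$, the probability is

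$$p_r\frac{b_r}{s}+\int_{\{x>p_r:\ z_r(x)\le s\}}\frac{z_r(x)}s\,dx=p_r\frac{b_r}s+p_r\frac{s-b_r}s=p_r .$$

Let $t_0$ be the first period of the reference run in which a child reported acceptable by $h$ proposes to $h$. Set $t_0=\infty$ if there is none.

Suppose that $t_0>t$. By (R), no such child proposes to $h$ in period $t$. A child who blocks with $h$ would have proposed, so $h$ is not idle.

Suppose that $t_0\le t$. By (R), the state at the start of period $t_0$ does not depend on $X_h$ or $Y_h$. With window $[0,\infty)$, the home would obtain some surplus $s$ in that period. By Lemma 1(b), it receives an offer whenever its actual window contains $s$. This has probability $p_{t_0}\ge p_t$. Therefore

$$\Pr(h\text{ is idle in period }t)\le1-p_t=\rho_tp_t\le\rho_t\Pr(h\text{ has had an offer by period }t).$$

Averaging over the other homes' draws proves (iii).

(iv) Condition also on $X_h=x$. For a report $\sigma$, let $\tau(\sigma)$ be the first period $r$ of the reference run in which a child listed in $\sigma$, with surplus at least $f_r(x)$, proposes to $h$. By (R), this is the period of the first qualifying proposal, whatever the value of $Y_h$. If there is no such period, set $\tau(\sigma)=\infty$; the home then earns zero.

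Suppose that $r=\tau(\sigma)$ is finite. With window $[f_r(x),\infty)$, the home would obtain a surplus $s\ge\max\{f_r(x),\ell_r\}$ that does not depend on $Y_h$. By Lemma 1(b), it receives this offer if $Y_h\le z_r(x)/s$ and is retired otherwise. The expected surplus of its first offer, counting no offer as zero, is thus

$$s\min\{1,z_r(x)/s\}=\min\{s,z_r(x)\}.\tag{2}$$

Accepting attains (2). By patience-freeness, no other actions yield more.

Let $\tau$ be the value of $\tau(\sigma)$ for the truthful report. Every report lists a subset of the acceptable children, so $\tau(\sigma)\ge\tau$. If $\tau=\infty$, all reports yield zero. Otherwise, every deviation yields at most $z_\tau(x)$, by (2) and the monotonicity of $z_t(x)$ in $t$. There are two cases.

- If $x>p_\tau$, then $s\ge f_\tau(x)=z_\tau(x)$ under the truthful report. Truth-telling yields $z_\tau(x)$, and nothing can be gained.
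- If $x\le p_\tau$, let $t_0\le\tau$ be as in (iii) for the truthful report. Then $x\le p_{t_0}$, so the floor in period $t_0$ is zero and $\tau=t_0$. Truth-telling yields at least $\min\{\ell_{t_0},b_{t_0}\}$. The gain is at most $(b_{t_0}-\ell_{t_0})^+$.

The period $t_0$ does not depend on $x$, and the second case requires $x\le p_{t_0}$. The expected gain is therefore at most $p_{t_0}(b_{t_0}-\ell_{t_0})^+$, which is at most (1). ∎

**Lemma 2.** *If $\mu$ and $\nu$ are weakly fair on the same agents, then $|\nu|-|\mu|$ is at most the number of homes that are unmatched in $\mu$ and belong to a pair blocking $\mu$.*

*Proof.* The symmetric difference of the matchings contains at least $|\nu|-|\mu|$ disjoint paths $h_1,c_1,\dots,h_n,c_n$ of the following form: $\nu(h_i)=c_i$ for all $i$, $\mu(c_i)=h_{i+1}$ for $i<n$, and $\mu$ leaves $h_1$ and $c_n$ unmatched.

On such a path, $c_n$ prefers $h_n$ to $\mu(c_n)$. Suppose that $c_i$ prefers $h_i$ to $\mu(c_i)$, where $i>1$. Weak fairness of $\mu$ implies that $h_i$ prefers $c_{i-1}$ to $c_i$. Weak fairness of $\nu$ then implies that $c_{i-1}$ prefers $h_{i-1}$ to $h_i=\mu(c_{i-1})$. By induction, $(c_1,h_1)$ blocks $\mu$. ∎

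**Proof of Corollary 2.** Let $W_t$ be the number of idle homes. When homes accept, summing Theorem 1(iii) over homes gives $\mathbb EW_t\le\rho_t\mathbb EA_t$. No available home has had an earlier offer, so Lemma 2 gives $|\nu|-|\mu_t|\le W_t$ for all $\nu\in\phi_t$. This proves the first inequality.

Every mutually acceptable pair that has arrived by $t$ contains a child adopted by $t$, a home that has adopted by $t$, or an idle home. Thus $\mathrm{OPT}_t\le2A_t+W_t$, which proves the second. ∎

**Proof of Theorem 2.** Fix an integer $N\ge1$ and set

$$p=\frac1{1+\rho},\qquad\eta=\varepsilon+\frac{k\rho u_1}{N},\qquad x_0=\ell_{t-2k}=\ell_t+2kw,\qquad y=x_0+\frac\eta p .$$

It suffices to prove that $y\ge u_t(1-\rho/k)^k$ and then let $N\to\infty$. We may assume that $y<u_t$. Put $\lambda=(u_t/y)^{1/k}>1$ and $x_j=y\lambda^j$ for $1\le j\le k$. Put $d_j=t-2(k-j)$ for $0\le j\le k$.

For $0\le j\le k$, the market $M_j$ contains the following agents.

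- A home $h$ arrives in period $d_0$.
- For each $i\le j$, a child $c_i$ arrives in period $d_i$, with $S_h^{d_i}(c_i)=x_i$.
- For each $i\le\min\{j,k-1\}$, $N$ rival homes arrive in period $d_i+1$ and accept only $c_i$.

Children accept all homes, and preferences are consistent across these markets. The values of $h$ increase strictly with $i$. They satisfy Assumption 1 because $\ell_{d_i}\le x_0\le x_i\le u_t\le u_{d_i}$. All homes accept their offers.

*Truthful payoff.* Let $i<k$. If $c_i$ has not been adopted by the end of period $d_i+1$, then all $N$ of her rival homes are idle. At most one of them can have had an offer. Summing the waste bound over these homes shows that this event has probability at most $\rho/N$.

For $i<k$, let $\pi_i$ be the probability that a truthful $h$ adopts in period $d_i$ or $d_i+1$ in $M_k$. Let $\pi_k$ be the probability that it adopts in period $d_k$ or later. An adoption counted by $\pi_i$ yields at most $x_i$. Put $G_j=\sum_{i\le j}\pi_ix_i$.

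For $j<k$, the markets $M_j$ and $M_k$ are identical through period $d_j+1$. After that period, some child remains in $M_j$ with probability at most $k\rho/N$. For every $j\le k$, the truthful payoff of $h$ in $M_j$ is therefore at most $G_j+k\rho u_1/N$.

*Deviation.* Let $h$ list only $c_j$ in $M_j$. In period $d_j$, no other home accepts $c_j$, so $h$ is either offered $c_j$ or idle. By the waste bound, the offer has probability at least $p$. Strategy-proofness up to $\varepsilon$ gives

$$G_j\ge px_j-\eta=py\lambda^j-\eta\qquad(1\le j\le k).$$

The same use of the waste bound in period $d_0$, under the truthful report, gives $\pi_0\ge p$. Hence $G_0\ge px_0=py-\eta$.

*Combining the bounds.* Summation by parts gives

$$1\ge\sum_{j=0}^k\pi_j=\frac{G_0}{x_0}+\sum_{j=1}^k\frac{G_j-G_{j-1}}{x_j}=\frac{G_k}{x_k}+\sum_{j=0}^{k-1}G_j\Big(\frac1{x_j}-\frac1{x_{j+1}}\Big).$$

Every coefficient in the last expression is positive, so we may replace each $G_j$ by its lower bound. This yields $1\ge p+pk(1-1/\lambda)$. Thus $1/\lambda\ge1-\rho/k$, and $y=u_t\lambda^{-k}\ge u_t(1-\rho/k)^k$. ∎

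For the remaining proofs, we use three classical facts about one-to-one markets with strict preferences and possibly unacceptable partners.

- Deferred Acceptance produces a stable matching (Gale and Shapley 1962).
- Under home-proposing Deferred Acceptance, no home obtains a better assignment by submitting a different preference list (Dubins and Freedman 1981; Roth 1982).
- All stable matchings match the same set of agents (Gale and Sotomayor 1985).

**Lemma 3.** *Fix the other homes' reports. Compare the shadow runs under the truthful report of $h$ and under any other report. Let $\tau$ be the first period in which either run matches $h$, with $\tau=\infty$ if neither does. In each period before $\tau$, the runs match the same agents. In period $\tau$, the home weakly prefers its truthful assignment.*

*Proof.* Suppose that the runs begin a period with the same agents and neither matches $h$. Both matchings are stable in the market without $h$, so they match the same agents. By induction, the runs begin period $\tau$ with the same agents. Now apply the second classical fact. ∎

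**Proof of Theorem 3.** Weak fairness follows from Lemma 1(a). Each home has a nonempty window in at most one period, so TDA is patience-free. For the same reason, every home matched by $\nu_t$ is actually available in period $t$.

Let $C_t$ be the set of children available in period $t$ of the shadow run. We claim:

> (S) In period $t$, no child $c\in C_t$ is ever held by a home that she prefers to $\nu_t(c)$.

Let $g$ be such a home. If $\nu_t$ does not match $g$, its window is empty. Otherwise, stability of $\nu_t$ implies that $c$ is unacceptable to $g$ or lies below its floor $s_g$. This proves (S).

By (S), a child of $C_t$ whom $\nu_t$ leaves unmatched is also unmatched in $\mu_t$. By induction, every child in $C_t$ is actually available in period $t$, whatever the draws and actions.

*Efficiency.* Suppose that homes accept and $Z\le\alpha_t$. Then $Z\le\alpha_r$ for every $r\le t$. Suppose that the actual and shadow markets agree at the start of such a period $r$. The matching $\nu_r$ is weakly fair and respects the windows, so every child weakly prefers $\mu_r$ to it. By (S), $\mu_r=\nu_r$. By induction, this holds for all $r\le t$. These matchings are stable, hence non-wasteful, and they are capacity efficient by Lemma 2.

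*Incentives.* Fix any reports and actions, and let $\nu_t$ match $h$. Note that $0\le y_h\le s_h$. Condition on all draws except $Y_h$, which is not used before period $t$.

Suppose that $h$ had window $[s_h,\infty)$. The child $\nu_t(h)$ is available, and by (S) she would propose to $h$. The home would thus obtain some surplus $s\ge s_h\ge y_h$. By Lemma 1(b), it actually receives this offer with probability $y_h/s$ and receives no offer otherwise. The offer has expected surplus $y_h$. Averaging over $Z$ gives

$$\min\{s_h,\alpha_tu_t\}.\tag{3}$$

Accepting attains (3), and declining yields zero. A home that the shadow run never matches also earns zero. Expression (3) is nondecreasing in $s_h$, and it is at least $\ell_t$ because $\alpha_tu_t\ge\ell_t$.

Compare truth-telling with a misreport, and take $\tau$ from Lemma 3. We may assume that $\tau$ is finite. A misreport lists only acceptable children, so Lemma 3 implies that the truthful run matches $h$ in period $\tau$.

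If the other run also matches $h$ in period $\tau$, or never matches it, there is no gain. If it matches $h$ in a period $r>\tau$, the misreport yields at most

$$\alpha_ru_r\le\ell_{r-1}+\varepsilon\le\ell_\tau+\varepsilon .$$

Truth-telling yields at least $\ell_\tau$, so the gain is at most $\varepsilon$. ∎

**Proof of Corollary 3.** At the switch, every home that has never had an offer is treated as fresh. By the proof of Corollary 1, all later matchings are weakly fair, patience-free, and capacity efficient. Before the switch, TDA is weakly fair and patience-free. On the event $Z\le\alpha_t$, it offers the stable matching $\nu_r$ in each period $r\le t$ before the switch.

If the homes other than $h$ accept, a switch can occur only after the first offer to $h$. That offer has the same distribution as under TDA, and patience-freeness prevents $h$ from improving on it. The incentive argument for Theorem 3 now applies. ∎

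**Proof of Theorem 4.** *The mechanism.* Until it stops, the mechanism offers stable matchings. Afterward it offers the empty matching. No home receives two offers. It is therefore weakly fair and patience-free. If homes accept and $Z\le\beta_t$, the first $t$ matchings are stable, hence non-wasteful and, by Lemma 2, capacity efficient.

Compare truth-telling with any misreport, and take $\tau$ from Lemma 3. We may assume that $\tau$ is finite. Before $\tau$, the same homes receive offers under both reports. Their action sequences are fixed, so a decline stops the market before $\tau$ under both reports or under neither. In the first case, both payoffs are zero.

In the second case, suppose first that the misreport matches $h$ in period $\tau$. Lemma 3 shows that accepting this offer brings no gain, and declining yields zero. Otherwise, only the truthful report matches $h$ in period $\tau$. It yields at least $\beta_\tau\ell_\tau$. A match in a later period $r$ yields at most $\beta_ru_r\le\beta_{\tau+1}u_{\tau+1}\le\beta_\tau\ell_\tau$.

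*The bound.* If $t=1$ or $\Delta\le w$, then $\beta_t=1$ and there is nothing to prove. Otherwise, $\beta_t=\prod_{j=1}^{t-1}\ell_j/u_{j+1}$. Suppose that a fully strategy-proof mechanism guarantees non-wastefulness through period $t$ with probability $\beta$. Let all homes accept their offers.

Take a complete $N$-ary tree with leaves at level $1$ and root at level $t$. Each node at level $j$ has a child who arrives in period $j$. Each leaf also has a home that arrives in period $1$. Children accept all homes and have fixed rankings.

A home of *type $j$* accepts exactly the children at levels $j,\dots,t$ on its path to the root. It values the level-$j$ child at $\underline V$ and the level-$(j+1)$ child, if any, at $\bar V$. It has fixed, distinct intermediate values for the rest.

Let each internal node independently select one of the $N$ nodes directly below it, uniformly at random. The *champion* of a node is the home reached by following these selections downward. Give each home the type equal to the highest level at which it is a champion. Let $h^*$ be the champion of the root. Let $P_j$ be this random profile with the type of $h^*$ changed to $j$.

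Define $a_j$ so that $\ell_ja_j$ is the expected surplus that $h^*$ derives from its level-$j$ child in $P_j$. The expectation covers both the selections and the mechanism's draws. Clearly $a_1\le1$.

Consider $P_t$, and suppose that the first $t$ matchings are non-wasteful. We claim that every home of type $j$ adopts its level-$j$ child in period $j$. By induction, lower types have left by then, and higher types accept no child who has yet arrived. Each type-$j$ home accepts exactly one child who has arrived, and these children are distinct. Non-wastefulness proves the claim. Hence $a_t\ge\beta$.

Now fix $j<t$, and let $v$ be the level-$(j+1)$ node on the path of $h^*$. In $P_j$, the champions of all $N$ nodes directly below $v$ have type $j$. The profile $P_j$ therefore does not depend on the selection at $v$. Conditional on all other selections, $h^*$ is uniform among these $N$ homes. They share the same children above level $j$, and there are at most $t$ such children. The truthful payoff of $h^*$ in $P_j$ is thus at most $\ell_ja_j+tu_1/N$ in expectation.

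If $h^*$ instead reports type $j+1$, the reported profile is $P_{j+1}$, and every child it can receive is truly acceptable. Adopting the level-$(j+1)$ child in a period $r\ge j+1$ has reported surplus $\ell_r$ and true surplus $u_r$. Since $u_r/\ell_r\ge u_{j+1}/\ell_{j+1}$, this deviation yields at least $u_{j+1}a_{j+1}$ in expectation. Averaging the incentive constraints over the selections gives

$$u_{j+1}a_{j+1}\le\ell_ja_j+tu_1/N .$$

Iterating from $a_1\le1$ gives $\beta\le a_t\le\beta_t+O(1/N)$. Let $N\to\infty$. ∎

## Appendix B: HEDA When Other Homes Decline

HEDA runs home-proposing Deferred Acceptance in each period. A home that has waited $i$ periods may propose only to children whose value, net of its waiting cost, lies in a fixed interval $E_i$. Theorem 3 of Highsmith (2024) states that HEDA is strategy-proof against all actions of the other homes. The following example shows that this fails when another home declines.

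Let $T=2$, $w=1$, $E_0=[4,6]$, and $E_1=[1,3]$. Three homes and two children arrive in period 1, with these values.

| | $c_1$ | $c_2$ |
|---|---|---|
| $h_1$ | 5 | 6 |
| $h_2$ | 5 | 3 |
| $h_3$ | 6 | 5 |

Child $c_1$ ranks $h_1\succ h_2\succ h_3$, and child $c_2$ ranks $h_3\succ h_1\succ h_2$. Home $h_1$ declines in period 1, and the other homes accept.

If $h_2$ is truthful, the first offers are $(h_1,c_1)$ and $(h_3,c_2)$. Child $c_1$ remains. Her net value to $h_2$ in period 2 is $4\notin E_1$, so $h_2$ is never matched.

If $h_2$ conceals $c_1$, the first offers are $(h_1,c_2)$ and $(h_3,c_1)$. Child $c_2$ remains. Her net value in period 2 is $2\in E_1$ for $h_2$ and $5\notin E_1$ for $h_1$. Home $h_2$ adopts her and gains.

The source's proof uses the claim that a home unmatched under two reports cannot change the assignments of others. Deferred Acceptance is known to be bossy (Kojima 2010), and the example contradicts that claim. Our proofs use statement (R) and Lemma 3 in its place.

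## Works Cited

Baccara, Mariagiovanna, SangMok Lee, and Leeat Yariv. "Optimal Dynamic Matching." *Theoretical Economics* 15 (2020).

Basteck, Christian, and Lars Ehlers. "Strategy-Proof and Minimally Wasteful Random Assignment." arXiv:2608.27261 (2026).

Doval, Laura. "Dynamically Stable Matching." *Theoretical Economics* 17 (2022).

Dubins, Lester, and David Freedman. "Machiavelli and the Gale–Shapley Algorithm." *American Mathematical Monthly* 88 (1981).

Dughmi, Shaddin, and Arpita Ghosh. "Truthful Assignment without Money." *ACM Conference on Electronic Commerce* (2010). arXiv:1001.0436.

El-Yaniv, Ran, Amos Fiat, Richard Karp, and G. Turpin. "Optimal Search and One-Way Trading Online Algorithms." *Algorithmica* 30 (2001).

Feldman, Michal, Federico Fusco, Stefano Leonardi, Simon Mauras, and Rebecca Reiffenhäuser. "Truthful Matching with Online Items and Offline Agents." arXiv:2211.02004 (2022).

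Gale, David, and Lloyd Shapley. "College Admissions and the Stability of Marriage." *American Mathematical Monthly* 69 (1962).

Gale, David, and Marilda Sotomayor. "Some Remarks on the Stable Matching Problem." *Discrete Applied Mathematics* 11 (1985).

Highsmith, Terence, II. "A Dynamic Matching Framework for Faster Child Adoptions." arXiv:2411.09817 (2024).

Highsmith, Terence, II. "How to Use Prices for Efficient Online Matching." arXiv:2604.12181 (2026).

Kamada, Yuichiro, and Fuhito Kojima. "Fair Matching under Constraints: Theory and Applications." *Review of Economic Studies* 91 (2024).

Kojima, Fuhito. "Impossibility of Stable and Nonbossy Matching Mechanisms." *Economics Letters* 107 (2010).

Roth, Alvin. "The Economics of Matching: Stability and Incentives." *Mathematics of Operations Research* 7 (1982).
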